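# A corrected limit theorem, with an elementary proof, for the quasi-likelihood estimator of longitudinal correlation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Wu (2008) fit a longitudinal covariance model by smoothing squared residuals with bandwidth $h\propto n^{-1/5}$ and then maximizing a Gaussian quasi-likelihood over the correlation parameter. Their main theorem gives this estimator the limit distribution it would have if the variance function were known. That theorem is false as stated: we give Gaussian counterexamples that satisfy all its hypotheses. We prove their consistency theorem in full, and we derive the correct limit, which contains an additional influence term and a bias of order at most $h^2$. The limit holds under their smoothness, moment and eigenvalue conditions whenever $nh^2\to\infty$ and $nh^6\to0$, provided that deleting one subject changes the estimated mean function by $o(n^{-1/2})$ in root mean square. This proviso is stronger than their stability condition, and its rate cannot be relaxed. The proof rests on second-moment calculations and needs no uniform convergence of the variance estimator.

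**Keywords:** Correlation structure, kernel smoothing, quasi-maximum likelihood, two-step estimation.

**AMS 2000 Subject Classification:** 62F12, 62G08.

## 1 Introduction

In a longitudinal study each subject is measured a few times, often on a schedule of its own. A sample covariance matrix is then unavailable, and information must be pooled across subjects through a model. Fan, Huang and Li (2007) proposed leaving the variance unspecified and parameterizing the correlation:

$$y(t)=m(x(t))+\varepsilon(t),\qquad \operatorname{Var}\varepsilon(t)=\sigma^2(t),\qquad \operatorname{corr}\{\varepsilon(s),\varepsilon(t)\}=\rho(s,t,\theta). \tag{1}$$

Fan and Wu (2008), henceforth FW, studied the quasi-maximum likelihood estimator (QMLE) $\hat\theta$ computed from residuals standardized by a kernel estimate of $\sigma^2$. Their Theorem 2 asserts consistency. Their main result, Theorem 3, asserts that for $h\propto n^{-1/5}$,

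$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{\mathcal L}N(0,\,I^{-1}\Sigma I^{-1}), \tag{2}$$

where $I$ is the expected negative Hessian and $\Sigma$ is the covariance of the score, both computed from the true standardized errors. (We follow the numbering in the authors' manuscript.)

A small example shows that (2) cannot hold in general. Suppose each subject contributes two Gaussian measurements with common variance and correlation $\theta_0$. The variance in (2) is then $(1-\theta_0^2)^2/(1+\theta_0^2)$. But the information bound when the common variance is unknown is $(1-\theta_0^2)^2$, which is larger whenever $\theta_0\neq0$.

We therefore do not prove FW's Theorem 3. We disprove it and prove a corrected version for the same estimator, over a range of bandwidths that includes theirs. The only hypothesis we strengthen concerns the sensitivity of the mean estimator to a single subject, and we show that some strengthening is necessary. For Gaussian errors and a sufficiently stable mean estimator, we also determine exactly when (2) is true.

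Two observations keep the proof simple. First, the denominator of the standardization needs only a lower bound at the observed times, and a lower bound for a sum of nonnegative variables follows from second moments. Second, given that bound, the identity $\sqrt{1+q}-1=q/2-(\sqrt{1+q}-1)^2/2$ linearizes the residuals whether or not $q$ is small. One weighted mean square then controls the nonlinear remainder. FW's argument appeals to uniform convergence of $\hat\sigma^2$, third derivatives in $\theta$, and the technique of a lemma of Lam and Fan (2008). Ours uses none of these, and it needs neither a continuous kernel nor elliptical errors.

It is well known that a first-step estimator can alter the limit of a second. Newey (1994) gives the general form of the correction, and Newey and McFadden (1994, Section 8) obtain it for kernel estimators by projecting a V-statistic, as we do. For parametric variance models in clustered data, the correction appears in Yan and Fine (2004), and Xu, Fine, Song and Yan (2024) document the effect of omitting it. The closest semiparametric results we know are those of Hafner and Linton (2010) and Jiang, Li and Zhu (2021), who standardize a GARCH series by an undersmoothed kernel variance estimate and also obtain an additional variance term. Our lower-tail bound is the argument of Maurer (2003). Our treatment of the mean estimator is the double-centering argument of Chen, Syrgkanis and Austern (2022), who also identified the stability threshold $o(n^{-1/2})$. We know of no earlier correction of (2).

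Section 2 defines the estimators. Section 3 states the limit theorems and the counterexamples. The conditions and all proofs are in the Appendix.

## 2 Estimation of the covariance model

### 2.1 The variance function

The subjects $\mathbb X_1,\dots,\mathbb X_n$ are independent copies of $\mathbb X=\{J,(t_j,x_j,y_j)_{j\le J}\}$, where $J\ge1$. Given $J$, the times are independent with density $f$ on $[0,T]$. We write $\mathcal D=(J,t_1,\dots,t_J)$ and $\lambda=EJ$. The true components of (1) are $m_0$, $v=\sigma_0^2$ and $\theta_0\in\Theta\subset\mathbb R^d$. Put $\varepsilon_j=y_j-m_0(x_j)$ and $\zeta_j=\varepsilon_j/\sigma_0(t_j)$. An additional subscript $i$ refers to subject $i$.

Given an estimator $\hat m$ of $m_0$, let $r_{ij}=y_{ij}-\hat m(x_{ij})$ and $K_h(\cdot)=K(\cdot/h)/h$. The variance estimator is $\hat\sigma^2=\hat p/\hat f$, where

$$\hat p(t)=\frac1n\sum_{i,j}r_{ij}^2K_h(t-t_{ij}),\qquad \hat f(t)=\frac1n\sum_{i,j}K_h(t-t_{ij}).$$

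Its population counterpart is $v_h=p_h/f_h$, where

$$p_h(t)=\lambda\int_0^TK_h(t-s)v(s)f(s)\,ds,\qquad f_h(t)=\lambda\int_0^TK_h(t-s)f(s)\,ds.$$

### 2.2 The correlation parameter

Let $C(\theta)$ be the $J\times J$ matrix with entries $\rho(t_j,t_{j'},\theta)$, and let $\hat\zeta_{ij}=r_{ij}/\hat\sigma(t_{ij})$. The QMLE $\hat\theta$ maximizes over $\Theta$ the function

$$L_n(\theta)=\frac1n\sum_i l_i(\theta,\hat\zeta_i),\qquad l(\theta,z)=-\tfrac12\log\det C(\theta)-\tfrac12z^\top C(\theta)^{-1}z.$$

Write $C_k=\partial C/\partial\theta_k$ and $A_k=C^{-1}C_kC^{-1}$. The score at the true errors has components

$$S_k(\theta)=\tfrac12\operatorname{tr}\big[A_k(\theta)\{\zeta\zeta^\top-C(\theta)\}\big]. \tag{3}$$

An omitted argument means $\theta_0$. The matrices in (2) are given by $I_{kl}=\frac12E\operatorname{tr}(A_kC_l)$ and $\Sigma=E(SS^\top)$.

## 3 Sampling properties

### 3.1 Consistency and limit distribution

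Conditions (A)–(E) are listed in the Appendix, where Remark 3 compares them with those of FW. The bandwidth is nonrandom and satisfies

$$nh^2\to\infty,\qquad nh^6\to0. \tag{4}$$

**Theorem 1 (Consistency).** *Under (A)–(D) and (4), $\hat\theta\to\theta_0$ in probability.*

The effect of estimating the variance is governed by the function $g:[0,T]\to\mathbb R^d$ with components

$$g_k(t)=\lambda^{-1}E\{J\,(C^{-1}C_k)_{11}\mid t_1=t\}.$$

Define

$$\psi=S-\frac12\sum_{j=1}^Jg(t_j)(\zeta_j^2-1),\qquad \Omega=E(\psi\psi^\top),\qquad b_n=\frac\lambda2\int_0^Tg\Big(\frac v{v_h}-1\Big)f\,dt.$$

Let $\hat m_{-i}$ be the mean estimator computed without subject $i$, and put

$$s_n^2=\max_iE\min\Big\{1,\ \sup_x|\hat m(x)-\hat m_{-i}(x)|^2\Big\}.$$

**Theorem 2 (Asymptotic normality).** *Under (A)–(E) and (4), $b_n=O(h^2)$ and*

$$\hat\theta-\theta_0=I^{-1}\Big(b_n+\frac1n\sum_i\psi_i\Big)+O_p(s_n)+o_p(n^{-1/2}). \tag{5}$$

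*If in addition $s_n=o(n^{-1/2})$, then*

$$\sqrt n\,(\hat\theta-\theta_0-I^{-1}b_n)\xrightarrow{\mathcal L}N(0,\,I^{-1}\Omega I^{-1}). \tag{6}$$

*The term $I^{-1}b_n$ may be dropped from (6) when $nh^4\to0$.*

**Corollary 1.** *Assume (A)–(E), (4) and $s_n=o(n^{-1/2})$.*

*[a] If $g=0$ almost everywhere, then (2) holds.*

*[b] If $\zeta$ is Gaussian given $\mathcal D$, then $\Sigma=I$ and*

$$\Omega_{kl}=I_{kl}+\tfrac12E\operatorname{tr}(D_kCD_lC),\qquad D_k=\operatorname{diag}\{g_k(t_1),\dots,g_k(t_J)\}. \tag{7}$$

*In this case (2) holds if and only if $g=0$ almost everywhere.*

**Remark 1.** The condition $g=0$ is restrictive. Suppose that a coordinate $\gamma>0$ of $\theta$ multiplies all off-diagonal correlations, as in FW's ARMA(1,1) family. Then $\gamma C_\gamma=C-\mathrm{Id}$, so

$$\lambda\int g_\gamma f=E\operatorname{tr}(C^{-1}C_\gamma)=\gamma_0^{-1}E(J-\operatorname{tr}C^{-1}).$$

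Since $\operatorname{tr}C=J$, this is negative unless $C=\mathrm{Id}$ almost surely.

### 3.2 Counterexamples to the uncorrected limit

Take $J=2$, $T=1$, $f=1$, $x(t)=t$ and $m_0=0$. Let $\rho(s,t,\theta)=\theta$ for $s\ne t$, with $\Theta=[1/4,3/4]$ and $\theta_0$ interior. Let $\zeta$ be Gaussian and independent of the times. This is a random-intercept model. Let $K$ be any kernel satisfying (A), put $\mu_2=\int u^2K(u)\,du$, and take $h\propto n^{-1/5}$.

**Proposition 1.** *In each of the following cases, all hypotheses of FW's Theorem 3 hold and (2) fails.*

*[a] If $v=1$ and $\hat m$ is the mean of all responses, then*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{\mathcal L}N\{0,(1-\theta_0^2)^2\}.$$

*The variance asserted in (2) is smaller by the factor $1+\theta_0^2$.*

*[b] If $v(t)=e^t$ and $\hat m$ is the mean of all responses, then*

$$h^{-2}(\hat\theta-\theta_0)\xrightarrow{P}\frac{\mu_2\,\theta_0(1-\theta_0^2)}{2(1+\theta_0^2)}.$$

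*In particular, $\sqrt n(\hat\theta-\theta_0)\to\infty$ in probability.*

*[c] Let $v=1$ and $2/5<\varsigma\le1/2$. Set $\hat m(t_{ij})=n^{-\varsigma}\operatorname{sign}(y_{i,3-j})$, and $\hat m=0$ elsewhere. Then $s_n=O(n^{-\varsigma})$, $b_n=0$, and*

$$\hat\theta-\theta_0=\frac{I^{-1}}n\sum_i\psi_i-\big\{(8/\pi)^{1/2}(1-\theta_0^2)+o_p(1)\big\}n^{-\varsigma}.$$

*Thus (6) fails too, and $s_n=o(n^{-1/2})$ cannot be weakened to $s_n=O(n^{-1/2})$ in Theorem 2.*

**Remark 2.** The failure of (2) can be checked without Theorem 2. In a smooth parametric family, an estimator with a centered normal limit at every parameter value can beat the information bound only on a Lebesgue null set (Bahadur, 1964). In case [a], allow an arbitrary constant mean and an arbitrary constant variance. The bound for $\theta$ is $(1-\theta^2)^2$, and (2) would beat it everywhere.

The error in FW's proof is the assertion, near its end, that $n^{-1}\sum_i\zeta_i^\top A_{k,i}(\hat\zeta_i-\zeta_i)=o_p(n^{-1/2})$. The part of $\hat\zeta_{ij}-\zeta_{ij}$ caused by $\hat\sigma$ is proportional to $\zeta_{ij}$. The estimation error is therefore multiplied by $\zeta_j(A_k\zeta)_j$, whose conditional mean $(C^{-1}C_k)_{jj}$ is generally nonzero.

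## Appendix

We use the following conditions. Brackets give the corresponding conditions of FW.

**(A)** [i, ii] The density $f$ is Lipschitz and bounded away from zero on $[0,T]$. The kernel $K$ is a real-valued symmetric density with compact support and $\int K^2<\infty$. All moments of $J$ are finite.

**(B)** [iii] $\delta_n:=\sup_x|\hat m(x)-m_0(x)|=o_p(n^{-1/4})$.

**(C)** [v and the error model] The function $v$ is positive and twice continuously differentiable on $[0,T]$. Moreover, $E(\zeta\mid\mathcal D,x_1,\dots,x_J)=0$, $E(\zeta\zeta^\top\mid\mathcal D)=C(\theta_0)$, and $E(\zeta_j^4\mid\mathcal D)$ is bounded by a constant.

**(D)** [vi, viii, x] The set $\Theta$ is compact, and $\rho$ is continuous in $\theta$. Almost surely, the eigenvalues of $C(\theta)$ lie in a fixed interval $[\varrho_0,\varrho_1]\subset(0,\infty)$ for all $\theta$. For $\theta\ne\theta_0$, $P\{C(\theta)\ne C(\theta_0)\}>0$.

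**(E)** [vi, vii] On a closed ball $\mathcal B\subset\Theta$ centered at $\theta_0$, the function $\rho$ has continuous first and second derivatives in $\theta$, bounded uniformly in $(s,t,\theta)$. The matrix $I$ is nonsingular.

**Remark 3.** These conditions follow from FW's once the requirements implicit in that paper are made explicit. The integral $\int K^2$ appears in their Theorem 1, and $I^{-1}$ appears in their Theorem 3. Identification requires $P(J\ge2)>0$. We read their condition (vii) as giving continuous derivatives with locally uniform bounds; their proof goes further and differentiates three times. Under their elliptical model, the law of $\varepsilon(t)/\sigma_0(t)$ does not depend on $t$, so their fourth-moment condition is uniform. The examples in Proposition 1 meet all of these requirements.

FW's condition (iv) asks for $\sup_x|\hat m-\hat m_{-i}|=O_p(n^{-\varsigma})$ with $\varsigma>2/5$. Theorem 1 and (5) do not use it. For (6) we need a faster rate, and we require it in mean square. Their condition (ix) is not used.

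**Notation.** We write $a\lesssim b$ when $a\le cb$ for a nonrandom constant $c$ that does not depend on $n$, $t$, $\theta$ or the subject. Throughout, $n$ is large and $e_{ij}=\hat m(x_{ij})-m_0(x_{ij})$. Matrix norms are spectral norms.

Because $K$ is symmetric, at least half the mass of $K_h(t-\cdot)$ lies in $[0,T]$ for every $t\in[0,T]$. Hence $f_h$, $p_h$ and $v_h$ are bounded above and away from zero. Extending $f$ by zero, we have

$$v_h(t)-v(t)=\frac{\lambda}{f_h(t)}\int K(u)\{v(t+hu)-v(t)\}f(t+hu)\,du=O(h).$$

Outside two boundary strips of width $O(h)$, the integrand equals $K(u)\{hu\,v'(t)f(t)+O(h^2)\}$, and its first term integrates to zero. Therefore

$$\int_0^T|v_h-v|=O(h^2),\qquad \int_0^T(v_h-v)^2=O(h^3). \tag{8}$$

Call a function $a=(a_1,\dots,a_J)$ of one subject, possibly depending on $n$, a *mark* if $E(a_j^2\mid\mathcal D)\lesssim J^p$ for some fixed $p$. For a mark $a$ and a nonrandom function $\phi$, conditioning on $\mathcal D$ and applying the Cauchy–Schwarz inequality gives

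$$E\Big|\sum_ja_j\phi(t_j)\Big|\lesssim\int_0^T|\phi|,\qquad E\Big\{\sum_ja_j\phi(t_j)\Big\}^2\lesssim\int_0^T\phi^2. \tag{9}$$

The *kernel sum* of $a$ is $\hat a(t)=n^{-1}\sum_iY_i(t)$, where $Y_i(t)=\sum_ja_{ij}K_h(t-t_{ij})$. By (9), $E|Y(t)|\lesssim1$ and $EY(t)^2\lesssim h^{-1}$.

Finally, put $W=J^2(1+|\zeta|^2)$, which has a finite second moment, and define

$$\|\phi\|_n^2=\frac1n\sum_iW_i\sum_j\phi(t_{ij})^2.$$

**Lemma 1.** *Assume (A)–(C) and (4).*

*[a] For every mark $a$, $\|\hat a-E\hat a\|_n^2=O_p\{(nh)^{-1}\}$.*

*[b] There is a constant $c>0$ such that $P\{\min_{i,j}\hat p(t_{ij})\ge c\}\to1$.*

*Proof.* [a] Let $Z_i(t)=Y_i(t)-EY(t)$. At $t=t_{ij}$, split $\hat a-E\hat a$ into $n^{-1}\sum_{i'\ne i}Z_{i'}$ and $n^{-1}Z_i$. Given subject $i$, the first part has second moment $\lesssim(nh)^{-1}$. Its contribution to the squared seminorm therefore has mean $\lesssim E(JW)/(nh)$.

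For the second part, separating equal and unequal indices gives

$$E\sum_jZ(t_j)^2\lesssim K(0)^2h^{-2}+h^{-1}.$$

Also $\max_iW_i\le(\sum_iW_i^2)^{1/2}=O_p(\sqrt n)$. This part thus contributes $O_p(n^{-3/2}h^{-2})$, which is $o_p\{(nh)^{-1}\}$ because $nh^2\to\infty$.

[b] Take $a_j=1\{|\zeta_j|\ge1/2\}$. When $\delta_n\le\inf\sigma_0/4$, we have $r_{ij}^2\gtrsim a_{ij}$, and hence $\hat p\gtrsim\hat a$. The inequality

$$1=E(\zeta_j^2\mid\mathcal D)\le\tfrac14+\{E(\zeta_j^4\mid\mathcal D)\,E(a_j\mid\mathcal D)\}^{1/2}$$

bounds $E(a_j\mid\mathcal D)$ away from zero. So $EY(t)\ge c_1$ and $EY(t)^2\le c_2/h$ on $[0,T]$, for positive constants $c_1,c_2$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{-uY(t)}\le\exp\{-uc_1+u^2c_2/(2h)\}$ for $u>0$. Markov's inequality with $u=c_1h/(2c_2)$ gives

$$P\Big\{\sum_{i'\ne i}Y_{i'}(t)\le(n-1)c_1/2\Big\}\le\exp\{-(n-1)hc_1^2/(8c_2)\}.$$

Apply this at $t=t_{ij}$, conditionally on subject $i$, and sum over $i$ and $j$. The total is at most $\lambda n$ times the right side, which tends to zero. As $Y_i\ge0$, the claim follows. ∎

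The next lemma linearizes $\Delta_i=\hat\zeta_i-\zeta_i$. Define

$$\tilde q=\frac{v\hat f-\hat p}{p_h},\qquad \eta=|\hat f-f_h|+|\hat p-p_h|+|v-v_h|+\delta_n.$$

**Lemma 2.** *Under (A)–(C) and (4), $\|\eta\|_n=o_p(n^{-1/4})$. With probability tending to one, for all $i$ and $j$,*

$$|\Delta_{ij}|\lesssim(1+|\zeta_{ij}|)\,\eta(t_{ij}),\qquad \Big|\Delta_{ij}-\tfrac12\zeta_{ij}\tilde q(t_{ij})+\frac{e_{ij}}{\sigma_0(t_{ij})}\Big|\lesssim(1+|\zeta_{ij}|)\,\eta(t_{ij})^2.$$

*Proof.* Work on the event where $\delta_n\le1$ and the bound of Lemma 1[b] holds. The kernel sums of the marks $1$ and $\varepsilon_j^2$ have means $f_h$ and $p_h$. The second of these sums differs from $\hat p$ by $\lesssim\delta_n\hat a$, where $a_j=1+|\zeta_j|$. Lemma 1[a] and (8) therefore give

$$\|\eta\|_n^2=O_p\{(nh)^{-1}+h^3+\delta_n^2\}=o_p(n^{-1/2}).$$

Fix an observation and drop its subscripts. Put $q=v/\hat\sigma^2-1=(v\hat f-\hat p)/\hat p$. Since $\hat p\ge c$ and

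$$v\hat f-\hat p=v(\hat f-f_h)+f_h(v-v_h)-(\hat p-p_h),$$

we have $|q|\lesssim\eta$ and $|q-\tilde q|=|q|\,|\hat p-p_h|/p_h\lesssim\eta^2$.

Let $z=\sqrt{1+q}-1$. Then $|z|\le|q|$ and $z=q/2-z^2/2$. Both inequalities now follow from

$$\Delta=\zeta z-(e/\sigma_0)(1+z),\qquad |e|\le\min(1,\eta).\qquad∎$$

We use the uniform law of large numbers in the following form (Newey and McFadden, 1994, Lemma 2.4). If $\phi(\mathbb X,\theta)$ is continuous in $\theta$ on a compact set and $E\sup_\theta|\phi|<\infty$, then $E\phi$ is continuous, and the sample mean converges to it uniformly in probability.

**Proof of Theorem 1.** Let $L_n^0(\theta)=n^{-1}\sum_il_i(\theta,\zeta_i)$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\frac1n\sum_iJ_i^2\big(|\zeta_i||\Delta_i|+|\Delta_i|^2\big)=O_p(\|\eta\|_n+\|\eta\|_n^2)=o_p(n^{-1/4}). \tag{10}$$

Since $\|C(\theta)^{-1}\|\le\varrho_0^{-1}$, it follows that $\sup_\Theta|L_n-L_n^0|\to0$ in probability. The uniform law, with envelope a multiple of $J+|\zeta|^2$, shows that $L_n$ converges uniformly to the continuous function $L(\theta)=El(\theta,\zeta)$.

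If $\nu_1,\dots,\nu_J>0$ are the eigenvalues of $C(\theta)^{-1}C(\theta_0)$, then

$$L(\theta_0)-L(\theta)=\tfrac12E\sum_j(\nu_j-1-\log\nu_j).$$

By (D), this is positive for $\theta\ne\theta_0$. By compactness, it is bounded away from zero outside any neighborhood of $\theta_0$. Hence $\hat\theta\to\theta_0$ in probability. ∎

**Lemma 3.** *Assume (A) and (B). If $U$ is a mark with $E(U\mid\mathcal D,x_1,\dots,x_J)=0$, then*

$$M_n:=\frac1n\sum_{i,j}U_{ij}e_{ij}=O_p(s_n+n^{-3/4}).$$

*Proof.* Clip $\hat m-m_0$ and $\hat m_{-i}-m_0$ to $[-n^{-1/4},n^{-1/4}]$, and call the results $\tilde e$ and $\tilde e_{-i}$. With probability tending to one, $\tilde e=\hat m-m_0$. In the norm $\|\phi\|_*=(E\sup_x|\phi(x)|^2)^{1/2}$, we have $\|\tilde e-\tilde e_{-i}\|_*\le s_n$.

Put $\xi_i=\sum_jU_{ij}\tilde e_{-i}(x_{ij})$. Since $E(\sum_j|U_j|)^2\lesssim1$, the Cauchy–Schwarz inequality gives $M_n=n^{-1}\sum_i\xi_i+O_p(s_n)$. Also $E\xi_i^2\lesssim n^{-1/2}$.

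Let $E_i$ denote integration over subject $i$ alone. Then $E_i\xi_i=0$, so for $i\ne i'$,

$$E(\xi_i\xi_{i'})=E\{(\xi_i-E_{i'}\xi_i)(\xi_{i'}-E_i\xi_{i'})\}.$$

The function $(1-E_{i'})\tilde e_{-i}$ is independent of subject $i$. It equals $(1-E_{i'})(\tilde e_{-i}-\tilde e_{-i'})$, so its norm is at most $4s_n$. Thus $E(\xi_i-E_{i'}\xi_i)^2\lesssim s_n^2$, and

$$E\Big(\frac1n\sum_i\xi_i\Big)^2\lesssim n^{-3/2}+s_n^2.\qquad∎$$

**Proof of Theorem 2.** On $\mathcal B$, the matrices $C_k$ and $A_k$ have norms $\lesssim J$, and their derivatives in $\theta$ have norms $\lesssim J^2$. Since $J$ is independent of $t_1$, the function $g$ is bounded. So $b_n=O(h^2)$ by (8).

In Steps 1 and 2 we fix a coordinate $k$ and suppress it. The mark $w_j=\zeta_j(A\zeta)_j$ has conditional mean $(C^{-1}C_k)_{jj}$. By exchangeability of the times,

$$E\sum_jw_j\phi(t_j)=\lambda\int_0^Tg\phi f \tag{11}$$

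for every integrable $\phi$.

*Step 1: linearizing the score.* The score is quadratic in the residuals, so

$$\partial L_n(\theta_0)=\frac1n\sum_i\big(S_i+\zeta_i^\top A_i\Delta_i+\tfrac12\Delta_i^\top A_i\Delta_i\big).$$

By Lemma 2, with an error $\lesssim\|\eta\|_n^2=o_p(n^{-1/2})$, this equals

$$\frac1n\sum_iS_i+\frac1{2n}\sum_{i,j}w_{ij}\tilde q(t_{ij})-\frac1n\sum_{i,j}\frac{(A_i\zeta_i)_j}{\sigma_0(t_{ij})}e_{ij}.$$

Substitute $r^2=\varepsilon^2-2\varepsilon e+e^2$ in $\tilde q$ and exchange the order of summation. This gives

$$\frac1n\sum_{i,j}w_{ij}\tilde q(t_{ij})=V_n+\frac1n\sum_{i,j}(2\varepsilon_{ij}e_{ij}-e_{ij}^2)\,\hat G(t_{ij}).$$

Here $\hat G$ is the kernel sum of the mark $w_j/p_h(t_j)$, and $V_n=n^{-2}\sum_{i,i'}H(\mathbb X_i,\mathbb X_{i'})$ with

$$H(\mathbb X,\mathbb X')=\sum_{j,j'}\frac{w_j}{p_h(t_j)}K_h(t_j-t'_{j'})\{v(t_j)-(\varepsilon'_{j'})^2\}.$$

By (11), $G_h:=E\hat G=K_h*\omega_h$, where $\omega_h=\lambda gf/p_h$ on $[0,T]$ and $\omega_h=0$ elsewhere. In particular, $G_h$ is uniformly bounded.

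Replacing $\hat G$ by $G_h$ costs $O_p(\delta_n\|\hat G-G_h\|_n)$. Dropping $e^2$ then costs $O_p(\delta_n^2)$. Both are $o_p(n^{-1/2})$ by (B) and Lemma 1[a]. Hence

$$\partial L_n(\theta_0)=\frac1n\sum_iS_i+\tfrac12V_n+M_n+o_p(n^{-1/2}), \tag{12}$$

where $M_n$ is the sum in Lemma 3 for the centered mark

$$U_j=\varepsilon_jG_h(t_j)-(A\zeta)_j/\sigma_0(t_j).$$

*Step 2: projecting $V_n$.* We use Hoeffding's (1948) decomposition. For independent $\mathbb X$ and $\mathbb X'$, write

$$H=EH+H_1(\mathbb X)+H_2(\mathbb X')+H_{12}(\mathbb X,\mathbb X'),$$

where $H_1=E(H\mid\mathbb X)-EH$ and $H_2=E(H\mid\mathbb X')-EH$.

Applying (9) conditionally on $\mathbb X$ gives $EH^2\lesssim h^{-1}$. Separating $j=j'$ from $j\ne j'$ gives $E|H(\mathbb X,\mathbb X)|\lesssim K(0)h^{-1}+1$. The terms $H_{12}(\mathbb X_i,\mathbb X_{i'})$ with $i\neq i'$ are centered, and they are uncorrelated unless they involve the same pair of subjects. Thus $H_{12}$ contributes to $V_n$ only

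$$O_p\{n^{-1}h^{-1/2}+(nh)^{-1}\}=o_p(n^{-1/2}).$$

The first projection is

$$E(H\mid\mathbb X)=\sum_jw_j\{v(t_j)/v_h(t_j)-1\}.$$

It has mean $2b_n$ by (11), and it tends to zero in $L^2$ by (8) and (9). The second projection is

$$E(H\mid\mathbb X')=\sum_{j'}\big[\{K_h*(v\omega_h)\}(t'_{j'})-(\varepsilon'_{j'})^2G_h(t'_{j'})\big].$$

By bounded convergence, $\omega_h\to g/v$ in $L^2[0,T]$. Convolution with $K_h$ is an $L^2$ contraction that converges strongly to the identity. So $G_h\to g/v$ and $K_h*(v\omega_h)\to g$ in $L^2[0,T]$. By (9), the second projection converges in $L^2$ to the centered variable $\sum_{j'}g(t'_{j'})\{1-(\zeta'_{j'})^2\}$. Therefore

$$V_n=2b_n-\frac1n\sum_{i,j}g(t_{ij})(\zeta_{ij}^2-1)+o_p(n^{-1/2}).$$

Inserting this in (12) and collecting the coordinates, we obtain

$$\nabla L_n(\theta_0)=b_n+\frac1n\sum_i\psi_i+M_n+o_p(n^{-1/2}). \tag{13}$$

*Step 3: solving the score equation.* Since $b_n$ may exceed $n^{-1/2}$ in order, we expand around the nonrandom point $\theta_n=\theta_0+I^{-1}b_n$. By (10),

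$$\sup_{\mathcal B}\|\nabla^2L_n-\nabla^2L_n^0\|=o_p(n^{-1/4}).$$

From (3), for $\theta\in\mathcal B$,

$$ES_k(\theta)=-\tfrac12E\operatorname{tr}[A_k(\theta)\{C(\theta)-C(\theta_0)\}]=-\{I(\theta-\theta_0)\}_k+O(|\theta-\theta_0|^2),$$

and $E|S(\theta)-S(\theta_0)|^2\lesssim|\theta-\theta_0|^2$. Consequently,

$$\nabla L_n(\theta_n)-\nabla L_n(\theta_0)=-b_n+O_p(h^4+h^2n^{-1/2})+o_p(h^2n^{-1/4}).$$

The remainders are $o_p(n^{-1/2})$, because $h^2=o(n^{-1/3})$.

By the uniform law, $\nabla^2L_n^0$ converges uniformly on $\mathcal B$ to a continuous limit, and so does $\nabla^2L_n$. Differentiating (3) shows that this limit equals $-I$ at $\theta_0$. By Theorem 1, $\hat\theta$ is interior to $\mathcal B$ with probability tending to one, and then

$$0=\nabla L_n(\hat\theta)=\nabla L_n(\theta_n)-\{I+o_p(1)\}(\hat\theta-\theta_n).$$

Combining these facts with (13) gives

$$\hat\theta-\theta_n=\{I^{-1}+o_p(1)\}\Big\{\frac1n\sum_i\psi_i+M_n+o_p(n^{-1/2})\Big\}. \tag{14}$$

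The $\psi_i$ are independent, identically distributed, centered and square integrable. Lemma 3 now gives (5), and the central limit theorem gives (6). If $nh^4\to0$, then $\sqrt n\,b_n\to0$. ∎

**Proof of Corollary 1.** If $g=0$, then $b_n=0$ and $\psi=S$, which proves [a].

For [b], note that $\psi_k$ equals $\frac12\zeta^\top(A_k-D_k)\zeta$ minus its mean given $\mathcal D$. The covariance formula for Gaussian quadratic forms gives $\Sigma=I$ and

$$\Omega_{kl}=\tfrac12E\operatorname{tr}\{(A_k-D_k)C(A_l-D_l)C\}.$$

The cross terms vanish because $CA_kC=C_k$ has zero diagonal. This proves (7).

If (2) and (6) both hold, comparing the moduli of the characteristic functions shows that $\Omega=\Sigma$. But $\operatorname{tr}(D_kCD_kC)\ge\varrho_0^2\sum_jg_k(t_j)^2$, so this forces $g=0$ almost everywhere. ∎

**Proof of Proposition 1.** The function $\rho$ is positive definite, linear in $\theta$ and identifiable, and the eigenvalues of $C(\theta)$ are $1\pm\theta$. The errors are nondegenerate Gaussian, so they are elliptical and the Kullback–Leibler divergences in FW's condition (ix) are finite.

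For the mean of all responses, $\delta_n=O_p(n^{-1/2})$ and $s_n=O(n^{-1})$, and hence $\max_i|\hat m-\hat m_{-i}|=O_p(n^{-1/2})$. In [c], both $\delta_n$ and $\max_i\sup_x|\hat m-\hat m_{-i}|$ are $O(n^{-\varsigma})$ almost surely. Thus FW's conditions (i)–(x) hold in every case, as do (A)–(E).

Write $\theta$ for $\theta_0$. Direct calculation and (7) give

$$C^{-1}C_1=\frac1{1-\theta^2}\begin{pmatrix}-\theta&1\\1&-\theta\end{pmatrix},\qquad g=-\frac\theta{1-\theta^2},\qquad I=\Sigma=\frac{1+\theta^2}{(1-\theta^2)^2},$$

$$\Omega=I+g^2(1+\theta^2)=(1+\theta^2)I.$$

[a] Here $v_h=v$, so $b_n=0$. The variance in (6) is $\Omega/I^2=(1-\theta^2)^2$.

[b] We have $v_h(t)/v(t)=Ee^{hR_t}$, where $R_t$ has density proportional to $K(u)1\{0\le t+hu\le1\}$. Outside the boundary strips, $v/v_h-1=-\mu_2h^2/2+O(h^3)$. Inside them, $v/v_h-1=-hER_t+O(h^2)$. Since $ER_{1-t}=-ER_t$, the first-order contributions of the two strips cancel. Hence $b_n=-g\mu_2h^2/2+O(h^3)$. The claim follows from (5), because $n^{-1/2}=o(h^2)$.

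[c] Again $b_n=0$. For $j'=3-j$, Gaussian regression gives $E\{\zeta\operatorname{sign}(\zeta_{j'})\}=(2/\pi)^{1/2}E(\zeta\zeta_{j'})$. Since $G_h\to g$ in $L^2[0,1]$,

$$E\{U_j\operatorname{sign}(\zeta_{j'})\}\to(2/\pi)^{1/2}\{g\theta-(C^{-1}C_1)_{12}\}=-(2/\pi)^{1/2}\,\frac{1+\theta^2}{1-\theta^2}.$$

The variable $n^\varsigma M_n$ is an average of $n$ independent terms with bounded variance. It therefore converges in probability to twice this constant. Substitution in (14) completes the proof. ∎
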